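\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\pla}{\mathit{pla}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\wt}{\operatorname{wt}}

\title{Learning Probabilities: Sharp Conditions for Convergence in Belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baltag, Rafiee Rad and Smets study an agent who ranks the distributions on a finite set by plausibility and reweights the ranking as she samples. They prove that, with a continuous plausibility map, she almost surely comes to believe every neighbourhood of the true distribution. We treat arbitrary bounded plausibility maps and arbitrary propositions, and we bound the time of convergence from both sides. Let $p_m$ be the probability that the agent's odds against a proposition reach a given level after $m$ draws. We prove that the probability of this happening at some stage $m\ge K$ is comparable to $\min\{1,\sum_{m\ge K}p_m\log(e/p_m)/m\}$, up to an arbitrarily small change of the level. This determines the almost sure upper limit of the odds. The lower bound holds for every learner who ignores the order of the data. When the true distribution has full support, we also give a necessary and sufficient condition for believing it exactly: the plausibilities of its rivals must be summable once nearby rivals are merged. For example, on $n$ outcomes, giving plausibility of order $1/(\log q\,(\log\log q)^\beta)$ to rational distributions with denominator $q$ identifies those of full support if and only if $\beta>(n+1)/2$.
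\end{abstract}

\section{Introduction}

The aim of this paper is to determine \emph{which} propositions about an unknown distribution are learnt by maximising plausibility, and \emph{how long} the learning takes. Suppose that an agent draws, with replacement, from an urn of red, blue and green marbles. She may ask whether roughly half of them are red. She may also ask whether blue and green are exactly equally frequent, or whether the proportions are exactly $(\frac12,\frac14,\frac14)$.

In the model of Baltag, Rafiee Rad and Smets \cite{BRS}, the agent gives each candidate distribution a plausibility, multiplies it by the likelihood of her observations, and believes whatever holds in all sufficiently plausible candidates. Their main result \cite[Theorem 2]{BRS} deals with questions of the first kind. If the plausibility map is continuous, and the true distribution $\mu$ is a candidate of non-zero plausibility, then almost surely each ball around $\mu$ is believed from some stage on. With finitely many candidates, $\mu$ itself is eventually believed. The theorem gives no bound on that stage. It is also silent about propositions whose counterexamples come arbitrarily close to $\mu$, as in the other two questions. These call for \emph{discontinuous} maps, which favour a simple hypothesis over its small perturbations.

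We allow any bounded plausibility map and any proposition, and show that convergence is governed by the series
\[
\sum_m \frac{p_m\log(e/p_m)}{m},
\]
where $p_m$ is the probability of error \emph{at the single stage} $m$. If the series diverges, then almost surely there are infinitely many errors. This is true of every learner who ignores the order of the observations. For a plausibility-maximising agent the converse holds as well, once near-ties are counted as errors. Moreover, the tail of the series gives, up to constant factors, the probability that an error is still to come. Error probabilities as large as $1/(\log m\,(\log\log m)^{3})$ thus already force almost sure convergence, whereas the Borel--Cantelli lemma would require them to be summable.

We then turn to \emph{exact} learning, for which we obtain a criterion that can be read off the plausibility map. The classical sufficient condition is that the plausibilities of all candidates have a finite sum \cite{BC}. It can be weakened to a necessary and sufficient condition by counting nearby candidates only once. Candidates at distance $\delta$ from the truth and with plausibility $e^{-j}$ are to be merged at the scale $\delta/\sqrt j$. No regularity is required of the map or of the set of candidates, which may be uncountable.

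Section 2 fixes notation and lists the known facts that we use. Section 3 recalls plausibility frames and states the convergence theorem. Section 4 treats exact learning and works out some examples. Section 5 compares the results with earlier work. The longer proofs are in the Appendix.

\section{Preliminaries and Notation}

Let $O$ be a set of $n\ge2$ outcomes, with $n$ finite, and let $M_O$ be the set of probability mass functions on $O$. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_\epsilon(\mu)$ for the open ball of radius $\epsilon$ around $\mu$, and $\KL(\mu\|\nu)=\sum_o\mu(o)\log(\mu(o)/\nu(o))$. Logarithms are natural. An \emph{observation stream} is a sequence $\omega\in O^{\mathbb N}$, and $\omega^m=(\omega_1,\dots,\omega_m)$ is its initial segment.

Throughout, $\mu$ is the true distribution, and $\Pr$ and $\E$ refer to independent draws from $\mu$. Its support is $S$, and we discard the null set of streams that leave $S$. We say that $\mu$ has \emph{full support} if $S=O$. Put
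\[
\mu_*=\min_{o\in S}\mu(o),\qquad \Lambda=2+\log(1/\mu_*),\qquad \Phi(p)=p\log(e/p),\quad \Phi(0)=0 .
\]
The function $\Phi$ is increasing on $[0,1]$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

An event is \emph{symmetric of length $m$} if it depends only on how many times each outcome occurs in $\omega^m$.

\begin{example}
For a coin, $O=\{H,T\}$ and $M_O$ is the set of biases. ``The first $m$ tosses show as many Heads as Tails'' is a symmetric event of length $m$.
\end{example}

\begin{example}
For an urn, $O$ is the set of colours. The hypothesis that two given colours are equally frequent is a subset of $M_O$ with empty interior.
\end{example}

For $f\ge0$ let $\Ent(f)=\E[f\log f]-\E f\log\E f$. Let $\Var_i$ denote variance in the coordinate $\omega_i$, with the other coordinates held fixed.

\begin{proposition}[Logarithmic Sobolev inequality]\label{lsi}
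Every $f:S^m\to\mathbb R$ satisfies
\[
\Ent(f^2)\le\Lambda\sum_{i=1}^m\E\Var_i(f).
\]
\end{proposition}
\begin{proof}
This is trivial if $|S|=1$. Otherwise, for $m=1$ the best constant is $\log(1/\mu_*-1)/(1-2\mu_*)$, read as $2$ when $\mu_*=\frac12$; see \cite[Theorem A.1]{DS}. With $t=\log(1/\mu_*-1)$, this equals $t/\tanh(t/2)\le2+t\le\Lambda$. The general case follows from the sub-additivity of entropy \cite[Chapter 4]{BLM}.
\end{proof}

\begin{proposition}\label{facts}
The following hold.
\begin{enumerate}
\item If $f\ge0$ and $\E[e^g\mathbf 1_{f>0}]\le1$, then $\Ent(f)\ge\E[fg]$.
\item (Hoeffding) The number of occurrences of $o$ in $\omega^m$ differs from $m\mu(o)$ by at least $t\sqrt m$ with probability at most $2e^{-2t^2}$.
\item (Pinsker) $\|\nu-\mu\|^2\le2\KL(\mu\|\nu)$.
\item (Ville) A non-negative martingale of mean $1$ ever reaches $x>0$ with probability at most $1/x$.
\item (Hewitt--Savage) An event invariant under all finite permutations of the draws has probability $0$ or $1$.
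\item (Berry--Esseen) Let $Z$ be $m^{-1/2}$ times the sum of $m$ independent copies of a bounded centred vector in $\mathbb R^r$ with identity covariance. Then $\Pr(|Z|^2\ge t)=\Pr(\chi^2_r\ge t)+O(m^{-1/2})$, uniformly in $t$.
\end{enumerate}
\end{proposition}
\begin{proof}
See \cite{BLM} for (1)--(3), \cite{Dur} for (4) and (5), and \cite{Ben} for (6).
\end{proof}

\section{Convergence in Probabilistic Plausibility Frames}

A \emph{frame} is a pair $(M,\pla)$, where $M\subseteq M_O$ is a set of ``worlds'' and $\pla:M\to[0,\infty)$ is a bounded function. The maps of \cite{BRS} are continuous on the compact set $M_O$, so their frames are included. As in their theorem, we assume from now on that
\[
\mu\in M\qquad\text{and}\qquad\pla(\mu)>0 ,
\]
and we put $W=\sup_M\pla/\pla(\mu)$. A \emph{proposition} is any subset of $M$, and balls are taken inside $M$.

\begin{definition}[Conditionalisation and Belief]
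The plausibility of $\nu$ after $m$ draws is
\[
\pla(\nu\mid\omega^m)=\pla(\nu)\prod_{i\le m}\nu(\omega_i).
\]
A proposition $P$ is \emph{believed} at stage $m$ if, for some $\xi\in M$, it contains every world $\nu$ with $\pla(\nu\mid\omega^m)\ge\pla(\xi\mid\omega^m)$. It is \emph{safely believed} if this holds with $\xi=\mu$.
\end{definition}

Belief is defined as in \cite{BRS}. A safe belief is one that survives all truthful higher-order information, that is, every restriction of $M$ to a subset containing $\mu$; this notion is studied in \cite{BRS2}. For $P=\{\mu\}$, belief and safe belief coincide.

\begin{definition}[Odds]
The \emph{odds against} $P$ at stage $m$ are
\[
G_m(P)=\frac{\sup_{\nu\in M\setminus P}\pla(\nu\mid\omega^m)}{\sup_{\nu\in P}\pla(\nu\mid\omega^m)}\in[0,\infty],
\]
where $\sup\emptyset=0$.
\end{definition}

The ratio is well defined because $\pla(\mu\mid\omega^m)>0$. If $G_m(P)<1$ then $P$ is believed, and if $G_m(P)>1$ then it is not. The number $-\log G_m(P)$ measures firmness of belief, as in ranking theory \cite{Spo}.

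All these notions depend on the sample only through its counts. We begin with a limitation that applies to every learner with this property.

\begin{theorem}\label{sym}
For each $m\ge1$ let $E_m$ be a symmetric event of length $m$. Then for every $K\ge1$,
\[
\Pr\Big(\bigcup_{m\ge K}E_m\Big)\ \ge\ \frac1{24\Lambda}\min\Big\{1,\ \sum_{m\ge K}\frac{\Phi(\Pr E_m)}m\Big\}.
\]
If the series diverges, then almost surely infinitely many $E_m$ occur.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

No relation between the events for different $m$ is assumed. The factor $\Lambda$ has the right order, as one sees by taking $E_1$ to be the event that the first draw is the rarest outcome, and all other events empty.

Our main theorem says that plausibility maximisation attains this bound. We let the proposition become more demanding over time, so that rates of convergence are covered too.

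\begin{theorem}\label{main}
Let $(M,\pla)$ be any frame and let $P_1\supseteq P_2\supseteq\cdots$ be any propositions. Write $G_m=G_m(P_m)$ and
\[
T_K(\lambda)=\sum_{m\ge K}\frac{\Phi\big(\Pr(G_m\ge\lambda)\big)}m .
\]
\begin{enumerate}
\item For $0<\lambda'<\lambda<\infty$ there is a constant $C$, depending only on $\mu,W,\lambda,\lambda'$, such that for all $K\ge1$
\[
\frac{\min\{1,T_K(\lambda)\}}{24\Lambda}\ \le\ \Pr(G_m\ge\lambda\text{ for some }m\ge K)\ \le\ C\,T_K(\lambda').
\]
\item Almost surely
\[
\limsup_{m\to\infty}G_m=\lambda^*:=\inf\{\lambda>0\mid T_1(\lambda)<\infty\},
\]
where $\inf\emptyset=\infty$. In particular, if $\lambda^*<1$ then almost surely $P_m$ is believed at all large stages $m$, and if $\lambda^*>1$ then almost surely this fails infinitely often.
\item Suppose that $\mu$ has full support and lies in every $P_m$. Let $F_m$ be the event that $P_m$ is not safely believed at stage $m$. Then, with constants depending only on $\mu$ and $W$,
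\[
\Pr\Big(\bigcup_{m\ge K}F_m\Big)\ \asymp\ \min\Big\{1,\ \sum_{m\ge K}\frac{\Phi(\Pr F_m)}m\Big\}\qquad(K\ge1).
\]
Safe belief holds at all large stages with probability $1$ if the series converges, and with probability $0$ otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Thus for every level $\lambda$ other than $\lambda^*$, the odds eventually stay below $\lambda$ if and only if $T_1(\lambda)<\infty$. This one exception is unavoidable, and so is the margin between $\lambda$ and $\lambda'$.

\medskip\noindent\textbf{Example 1} (continued). Let $M=M_O$, $\pla\equiv1$, and let the coin be fair. The unique most plausible world is the observed frequency. For $P=M\setminus\{\mu\}$ we have $G_m(P)\le1$, with equality exactly when Heads and Tails are level. This has probability $O(m^{-1/2})$, so $T_1(1)<\infty$. Yet it happens infinitely often, and each time belief in $P$ fails. If instead $P$ is the set of rational biases, then $G_m(P)=1$ and $P$ is believed for all $m\ge1$. In both cases $\lambda^*=1$.
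\medskip

The theorem of \cite{BRS} is the case of a fixed ball. We recover it without continuity, and with the rates familiar from parametric estimation.

\begin{corollary}\label{balls}
There are $c,C>0$, depending only on $\mu$ and $W$, such that for all $\epsilon>0$ and $K\ge1$, the ball $\mathcal B_\epsilon(\mu)$ is believed at all stages $m\ge K$ with probability at least $1-Ce^{-cK\epsilon^2}$. Almost surely, the ball of radius $C\sqrt{\log\log m/m}$ around $\mu$ is believed at all large stages $m$.
\end{corollary}
\begin{proof}
See the Appendix.
\end{proof}

\begin{corollary}
Let $P$ be any proposition. If
\[
\Pr(G_m(P)\ge\lambda)=O\Big(\frac1{\log m\,(\log\log m)^{2+\epsilon}}\Big)
\]
for some $\lambda\in(0,1)$ and $\epsilon>0$, then almost surely $P$ is believed from some stage on. If the probability that $P$ is not believed at stage $m$ is at least $c/(\log m\,(\log\log m)^2)$ for all large $m$, then almost surely belief in $P$ fails infinitely often.
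\end{corollary}
\begin{proof}
The series $\sum_m1/(m\log m\,(\log\log m)^{1+\epsilon})$ converges for $\epsilon>0$ and diverges for $\epsilon=0$. Apply Theorem \ref{main}(2) and Theorem \ref{sym} respectively.
\end{proof}

\section{Learning the Exact Distribution}

In this section $\mu$ has full support. We give a criterion for safe belief, and hence for belief in $\{\mu\}$, that involves no probabilities.

\begin{definition}[Effective Weight]
Let $A\subseteq M\setminus\{\mu\}$. For integers $k\ge0$, the $k$-th \emph{shell} consists of the $\nu$ with $e^{-k}<\|\nu-\mu\|\le e^{1-k}$. For integers $j\ge1$, let $A_{k,j}$ be the set of worlds of $A$ in the $k$-th shell with $\pla(\nu)\ge e^{-j}\pla(\mu)$. Let $N_{k,j}(A)$ be the largest number of points of $A_{k,j}$ at mutual distances at least $e^{-k}/\sqrt j$. The \emph{effective weight} of $A$ is
\[
\wt(A)=\sum_{k\ge0}\sum_{j\ge1}e^{-j}N_{k,j}(A).
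\]
\end{definition}

Comparing volumes gives $N_{k,j}(A)\le Cj^{(n-1)/2}$. So each shell contributes a bounded amount, and finiteness of $\wt(A)$ depends only on the worlds near $\mu$.

\begin{theorem}\label{exact}
Let $\mu$ have full support.
\begin{enumerate}
\item There are $\epsilon_0,c,C>0$, depending only on $\mu$, such that for every frame and every $A\subseteq\mathcal B_{\epsilon_0}(\mu)\setminus\{\mu\}$,
\[
c\min\{1,\wt(A)\}\le\Pr\big(\exists m\ge1\ \exists\nu\in A:\ \pla(\nu\mid\omega^m)\ge\pla(\mu\mid\omega^m)\big)\le C\wt(A).
\]
\item Let $\mu\in P\subseteq M$. If $\wt(M\setminus P)<\infty$, then almost surely $P$ is safely believed from some stage on. Otherwise, almost surely safe belief in $P$ fails infinitely often.
\end{enumerate}
In particular, the agent's belief settles on $\{\mu\}$ with probability $1$ if $\wt(M\setminus\{\mu\})<\infty$, and with probability $0$ otherwise.
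\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

We say that $\mu$ is \emph{learnt exactly} in the first case.

\begin{corollary}\label{sum}
\begin{enumerate}
\item If $\pla$ is continuous at $\mu$, then $\mu$ is learnt exactly if and only if it is isolated in $M$.
\item If $\sum_{\nu\in M}\pla(\nu)<\infty$, then $\mu$ is learnt exactly. The converse holds if the number of worlds in a shell is bounded.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) If $\mu$ is isolated, only finitely many shells meet $M$. If not, continuity gives $N_{k,1}\ge1$ for infinitely many $k$.
(2) A single world has effective weight $\asymp\min\{1,\pla(\nu)/\pla(\mu)\}\asymp\pla(\nu)$. The contribution of a shell lies between the maximum and the sum of the effective weights of its worlds.
\end{proof}

The sufficiency in (2) is the result of Barron and Cover \cite{BC}, for finitely many outcomes. In richer frames far less is needed. For real $\beta$ and $x\ge16$ put
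\[
g_\beta(x)=\frac1{\log x\,(\log\log x)^\beta}.
\]
Call $M$ \emph{regular of dimension} $s>0$ if it is compact and carries a measure that gives mass $\asymp\epsilon^s$ to all balls of radius $\epsilon\le1$ centred in $M$. Examples are $M_O$, with $s=n-1$, and a middle-thirds Cantor set of biases, with $s=\log2/\log3$.

\begin{corollary}\label{thresholds}
\begin{enumerate}
\item Let $M$ be regular of dimension $s$, and let $\pla(\nu)\asymp g_\beta(1/\|\nu-\mu\|)$ for $\nu\ne\mu$ near $\mu$. Then $\mu$ is learnt exactly if and only if $\beta>1+s/2$.
\item Let $M$ be the set of rational distributions, and let $\pla(\nu)=g_\beta(q(\nu)+15)$, where $q(\nu)$ is the least common denominator of the values of $\nu$. If $\beta>(n+1)/2$, every $\mu\in M$ of full support is learnt exactly. Otherwise none is.
\end{enumerate}
\end{corollary}
\begin{proof}
See the Appendix.
\end{proof}

The map in (2) is a very weak form of Ockham's Razor, and it does not depend on $\mu$. Our last application concerns linear equations, which for rational coefficients are formulas of the logic of \cite{BRS}. Here a false world has to beat the best world in $P$, and not only $\mu$, so we need Theorem \ref{main}.

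\begin{corollary}\label{linear}
Let $M=M_O$, and let $P\ni\mu$ be defined by linear equations and have codimension $r\ge1$ in $M_O$. Suppose that, near $\mu$, we have $\pla\asymp1$ on $P$ and $\pla(\nu)\asymp g_\beta(1/\operatorname{dist}(\nu,P))$ off $P$. If $\beta>1+r/2$, then for large $K$
\[
\Pr(\text{belief in $P$ fails at some stage }m\ge K)\ \asymp\ (\log\log K)^{1+r/2-\beta}.
\]
If $\beta\le1+r/2$, belief in $P$ almost surely fails infinitely often. Safe belief in $P$ is almost surely reached and kept if and only if $\beta>(n+1)/2$.
\end{corollary}
\begin{proof}
See the Appendix.
\end{proof}

\noindent\textbf{Example 2} (continued). Take three colours, let $P$ say truly that blue and green are equally frequent, and let $\beta=2$. The agent almost surely ends up believing $P$, and the probability of a lapse after stage $K$ is of order $(\log\log K)^{-1/2}$. Nevertheless, at infinitely many stages some truthful announcement would make her give up this belief.

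\section{Conclusion and Comparison with Other Work}

We have replaced the sufficient condition of \cite{BRS} by two-sided estimates that hold for all bounded plausibility maps and all propositions. Three limits should be noted. The set of outcomes is finite, as in \cite{BRS}. Theorem \ref{main}(3) and Theorem \ref{exact} assume full support. And Theorem \ref{main}(2) does not decide ordinary belief when $\lambda^*=1$, where Example 1 shows that either verdict is possible.

The journal version \cite{BRS2} of the source paper adds safe belief and statistical knowledge, with further convergence results. In statistical terms, the agent is a penalised maximum likelihood estimator. Exact identification under summable weights is due to Barron and Cover \cite{BC}. Hannan and Quinn \cite{HQ} showed that $\log\log m$ is the critical size of a penalty for choosing the order of a model. Gassiat and van Handel \cite{GvH} established this size for general nested models under entropy assumptions. Those works allow more general observations than ours, but they do not characterise the weight functions that succeed. Cover \cite{Cov} and Dembo and Peres \cite{DP} ask which hypotheses can be decided by \emph{some} method, whereas we ask what a \emph{given} agent learns. To our knowledge, Theorems \ref{sym}--\ref{exact} are new.

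Our series has classical ancestors. Spitzer \cite{Spi} expressed the strong law of large numbers through a series of the form $\sum p_m/m$. For the event that a random walk exceeds a monotone boundary, our series is the Kolmogorov--Erd\H{o}s test \cite{Erd}, which Davis \cite{Dav} wrote in terms of tail probabilities. The threshold $1+r/2$ in Corollary \ref{linear} is the one given by the $r$-dimensional form of that test. The most general earlier result we know is the Wiener test of Fukai and Uchiyama \cite{FU}. It decides whether a lattice walk visits a space-time set infinitely often, and they use it to strengthen the harder half of Kolmogorov's test. Applying it requires estimating capacities. Our criteria use only single-stage probabilities, or the plausibilities themselves, and Theorems \ref{sym} and \ref{main} give bounds at every sample size. Finally, for smooth $s$-dimensional families with a constant weight $e^{-j}$, crossing probabilities of order $j^{s/2}e^{-j}$ go back to Woodroofe \cite{Woo} and Lalley \cite{Lal}, who found exact asymptotics. Theorem \ref{exact}(1) gives the order of magnitude for arbitrary sets and weights near $\mu$.

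Several ideas in the proofs are borrowed. Passing from a logarithmic Sobolev inequality to a bound of the form $p\log(1/p)$ by truncation is the measure--capacity method; see Barthe and Roberto \cite{BR}. Bounding a hitting probability by an expected occupation time is standard; see Khoshnevisan, Levin and M\'endez-Hern\'andez \cite{KLM}, where packing numbers also enter an integral test. The mixture martingales are those of Robbins and Siegmund \cite{RS}.

\section*{Appendix}

\begin{proof}[\textbf{Proof of Theorem \ref{sym}}]
Replace $E_m$ by $\emptyset$ for $0\le m<K$, and put $\epsilon=\Pr(\bigcup_mE_m)$. If $\epsilon>1/8$ the inequality is trivial, so assume $\epsilon\le1/8$. Define
\[
u_m=\Pr\Big(\bigcup_{t\ge m}E_t\ \Big|\ \omega^m\Big),\qquad V_m=\E\Var(u_m\mid\omega^{m-1}).
\]
Then $(u_m)$ is a supermartingale with values in $[0,1]$, with $u_0=\epsilon$, and with $u_m=1$ on $E_m$. The function $h(u)=2u-u^2$ is increasing on $[0,1]$, so
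\[
\E h(u_m)=\E h\big(\E[u_m\mid\omega^{m-1}]\big)-V_m\le\E h(u_{m-1})-V_m .
\]
Since $h\ge0$ on $[0,1]$, summing gives
\begin{equation}\label{energy}
\sum_{m\ge1}V_m\le h(\epsilon)\le2\epsilon .
\end{equation}

Each $E_t$ with $t\ge m$ is invariant under permutations of the first $m$ draws. Hence $u_m$ is a symmetric function of $\omega^m$, and so is $v_m=\max\{2u_m-1,0\}$. When Proposition \ref{lsi} is applied to $v_m$, its $m$ terms are therefore equal. As $v_m$ is a $2$-Lipschitz function of $u_m$, we obtain
\[
\Ent(v_m^2)\le\Lambda m\,\E\Var_m(v_m)\le4\Lambda mV_m .
\]

Suppose that $p=\Pr E_m>0$; note that $p\le1/8$. By Markov's inequality, $\Pr(v_m>0)\le2\E u_m\le1/4$. So $g=\log(1/(2p))\mathbf 1_{E_m}$ satisfies $\E[e^g\mathbf 1_{v_m>0}]\le\frac12+\frac14$. Since $v_m=1$ on $E_m$, Proposition \ref{facts}(1) gives
\[
\Ent(v_m^2)\ge p\log\frac1{2p}\ge\frac{\Phi(p)}3 .
\]
Thus $\Phi(\Pr E_m)/m\le12\Lambda V_m$ for every $m\ge1$. By (\ref{energy}) the series is at most $24\Lambda\epsilon$, which proves the inequality.

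If the series diverges, then $\Pr(\bigcup_{m\ge K}E_m)\ge1/(24\Lambda)$ for every $K$. So infinitely many $E_m$ occur with positive probability. That event is invariant under finite permutations, and hence has probability $1$.
\end{proof}

For the remaining proofs we need coordinates. Let $\mathcal H$ be the space of functions $\theta:S\to\mathbb R$ with $\sum_o\mu(o)\theta(o)=0$, with inner product $\langle\theta,\zeta\rangle=\sum_o\mu(o)\theta(o)\zeta(o)$ and norm $|\cdot|$. Put
\[
X_i=\frac{\mathbf 1_{\{\omega_i\}}}{\mu(\omega_i)}-1\in\mathcal H,\qquad Y_m=\sum_{i\le m}X_i,\qquad a_m=1+\frac{|Y_m|^2}m .
\]
We have $\langle\theta,X_i\rangle=\theta(\omega_i)$. So the $X_i$ are centred, have identity covariance, and satisfy $\E|X_i|^2=|S|-1\le n$.

Write $w(\nu)=\pla(\nu)/\pla(\mu)\le W$ and $R_m(\nu)=\pla(\nu\mid\omega^m)/\pla(\mu\mid\omega^m)$. If $\nu$ is positive on $S$, put $\kappa_\nu=\KL(\mu\|\nu)$ and $\theta_\nu=\log(\nu/\mu)+\kappa_\nu\in\mathcal H$. Then
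\begin{equation}\label{ratio}
R_m(\nu)=w(\nu)\exp\big(\langle\theta_\nu,Y_m\rangle-m\kappa_\nu\big).
\end{equation}

The function $\psi(\theta)=\log\sum_o\mu(o)e^{\theta(o)}$ vanishes at $0$ together with its gradient. Its Hessian on $\mathcal H$ is bounded and everywhere positive definite. By compactness of the unit ball and convexity,
\[
c_0\min\{|\theta|^2,|\theta|\}\le\psi(\theta)\le C|\theta|^2
\]
for some $c_0,C>0$ depending only on $\mu$. Also $\psi(\theta_\nu)=\kappa_\nu+\log\nu(S)\le\kappa_\nu$, with equality if $S=O$. Therefore
\begin{equation}\label{theta}
|\theta_\nu|\le\sqrt{\kappa_\nu/c_0}+\kappa_\nu/c_0 .
\end{equation}
Fix $\eta=\frac12\min\{c_0,\sqrt{\mu_*}\}\le\frac12$.

\begin{lemma}\label{tail}
We have $\Pr(a_m-1\ge x)\le2ne^{-2\mu_*^2x}$ for $x\ge0$. Moreover, every event $E$ satisfies $\E[a_m\mathbf 1_E]\le C\,\Phi(\Pr E)$, where $C$ depends only on $\mu$.
\end{lemma}
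\begin{proof}
The count of $o$ minus its mean is $\mu(o)Y_m(o)$, and $|Y_m|\le\max_o|Y_m(o)|$. So the first claim follows from Hoeffding's inequality. Integrating it gives $\E\exp(\mu_*^2(a_m-1))\le1+2n$. If $\Pr E>0$, Jensen's inequality now yields
\[
\mu_*^2\,\E[a_m-1\mid E]\le\log\frac{1+2n}{\Pr E},
\]
which implies the second claim.
\end{proof}

\begin{lemma}\label{near}
For $0<\rho\le1$ there is $C_1$, depending only on $\mu,W,\rho$, with the following property. If $|Y_m|\le\eta m$ and $R_m(\nu)\ge\rho$, then $\nu$ is positive on $S$, and both $\kappa_\nu$ and $|\theta_\nu|^2$ are at most $C_1a_m/m$.
\end{lemma}
\begin{proof}
If some $o\in S$ had not yet been drawn, then $Y_m(o)=-m$ and $|Y_m|\ge\sqrt{\mu_*}\,m>\eta m$. So all of $S$ has been drawn, and $R_m(\nu)>0$ forces $\nu$ to be positive on $S$. By (\ref{ratio}) and (\ref{theta}),
\[
m\kappa_\nu\le\log\frac W\rho+|Y_m|\sqrt{\frac{\kappa_\nu}{c_0}}+\frac{|Y_m|\kappa_\nu}{c_0}
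\le\log\frac W\rho+\Big(\frac{m\kappa_\nu}4+\frac{|Y_m|^2}{c_0m}\Big)+\frac{m\kappa_\nu}2 .
\]
Hence $m\kappa_\nu\le Ca_m$. As $a_m\le2m$, this gives $\kappa_\nu\le2C$, and then (\ref{theta}) gives $|\theta_\nu|^2\le C'\kappa_\nu$.
\end{proof}

We also use the following consequence of $|x+y|^2\le2|x|^2+2|y|^2$:
\begin{equation}\label{compare}
\text{if }m\le t\le2m\text{ and }|Y_t-Y_m|^2\le m/4,\text{ then }a_m/4\le a_t\le2a_m .
\end{equation}
The next lemma shows that high odds persist for about $m/a_m$ draws.

\begin{lemma}\label{persist}
In the setting of Theorem \ref{main}, let $0<\lambda'<\lambda$. There is $\delta\in(0,\eta/2]$, depending only on $\mu,W,\lambda,\lambda'$, such that $G_t\ge\lambda'$ whenever
\[
G_m\ge\lambda,\qquad1\le t-m\le\delta^2m/a_m,\qquad|Y_t-Y_m|\le\delta\sqrt{m/a_m}.
\]
\end{lemma}
\begin{proof}
The hypotheses give $a_m\le\delta^2m$. So $|Y_m|\le\delta m\le\eta m$ and $|Y_t|\le2\delta m\le\eta t$. By (\ref{compare}), $a_t/t\le2a_m/m$.

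Let $\rho=\min\{1,\lambda\}/(2+\lambda)$. If $R_m(\nu)\ge\rho$ or $R_t(\nu)\ge\rho$, then Lemma \ref{near} bounds $\kappa_\nu$ and $|\theta_\nu|^2$ by $2C_1a_m/m$. By (\ref{ratio}),
\[
|\log R_t(\nu)-\log R_m(\nu)|\le|\theta_\nu||Y_t-Y_m|+(t-m)\kappa_\nu\le\sqrt{2C_1}\,\delta+2C_1\delta^2=:\tau .
\]
It follows that for \emph{every} world $\nu$, the numbers $\max\{R_m(\nu),\rho\}$ and $\max\{R_t(\nu),\rho\}$ differ by a factor of at most $e^\tau$. The same is then true of suprema over any set of worlds. Choose $\delta$ so small that $e^\tau<2$ and $e^{2\tau}\le\lambda/\lambda'$.

For $i\in\{m,t\}$, let $\alpha_i$ and $\gamma_i$ be the suprema of $R_i$ over $M\setminus P_m$ and over $P_m$ respectively. We have $\alpha_m\ge\lambda\gamma_m$, and $\max\{\alpha_m,\gamma_m\}\ge R_m(\mu)=1$. Hence $\alpha_m\ge\min\{1,\lambda\}$, so $\alpha_m\ge2\rho$ and $\alpha_m\ge\lambda\max\{\gamma_m,\rho\}$. Now $\max\{\alpha_t,\rho\}\ge e^{-\tau}\alpha_m>\rho$, and therefore
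\[
\alpha_t\ge e^{-\tau}\alpha_m\ge\lambda e^{-2\tau}\max\{\gamma_t,\rho\}\ge\lambda'\gamma_t .
\]
Since $P_t\subseteq P_m$, we conclude that $G_t\ge\alpha_t/\gamma_t\ge\lambda'$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
The events $\{G_m\ge\lambda\}$ and $F_m$ are symmetric of length $m$. So both lower bounds follow from Theorem \ref{sym}.

(1) Take $\delta$ from Lemma \ref{persist} and put
\[
J=\sum_{t\ge K}\frac{a_t}t\,\mathbf 1_{G_t\ge\lambda'} .
\]
By Lemma \ref{tail}, $\E J\le C\,T_K(\lambda')$. Let $\sigma$ be the first $m\ge K$ with $G_m\ge\lambda$. Condition on a segment $\omega^m$ for which $\sigma=m$, and put
\[
\ell=\Big\lfloor\frac{\delta^2m}{2na_m}\Big\rfloor .
\]
For $m<t\le m+\ell$, the conditional mean of $|Y_t-Y_m|^2$ is at most $n\ell$. So $|Y_t-Y_m|\le\delta\sqrt{m/a_m}$ with conditional probability at least $\frac12$. In that case $G_t\ge\lambda'$ by Lemma \ref{persist}, and $a_t/t\ge a_m/(8m)$ by (\ref{compare}). Both conclusions hold trivially for $t=m$. Hence
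\[
\E[J\mid\omega^m]\ge(\ell+1)\frac{a_m}{16m}\ge\frac{\delta^2}{32n}.
\]
Summing over the disjoint events $\{\sigma=m\}$ gives $\Pr(\sigma<\infty)\le32n\delta^{-2}\,\E J$, as required.

(2) The function $T_1$ is non-increasing. If $\lambda>\lambda^*$, choose $\lambda'\in(\lambda^*,\lambda)$. Then $T_K(\lambda')\to0$ as $K\to\infty$, so by (1) almost surely $G_m<\lambda$ for all large $m$. If $0<\lambda<\lambda^*$, then $T_1(\lambda)=\infty$, so by Theorem \ref{sym} almost surely $G_m\ge\lambda$ infinitely often. Now let $\lambda$ range over the rationals.

(3) We repeat the argument of (1) with $J=\sum_{t\ge K}(a_t/t)\mathbf 1_{F_t}$, with $\sigma$ the first $m\ge K$ at which $F_m$ occurs, and with a new $\delta\in(0,\eta/2]$ to be chosen. Condition on $\omega^m$ with $\sigma=m$, and define $\ell$ as above. It suffices to show that, for $t=m+i$ with $1\le i\le\ell$, the event $F_t\cap\{a_t\ge a_m/4\}$ has conditional probability bounded below by a positive constant.

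Pick $\nu\notin P_m$ with $R_m(\nu)\ge1$. As $\ell\ge1$, we have $|Y_m|\le\eta m$, so Lemma \ref{near} applies with $\rho=1$. Put $\theta=\theta_\nu$. Since $S=O$ and $\nu\ne\mu$, we have $\theta\neq0$ and $\kappa_\nu=\psi(\theta)\le C|\theta|^2$. Also $i|\theta|^2\le C_1\delta^2$. Thus
\[
i\kappa_\nu\le C'\delta\,|\theta|\sqrt i ,
\]
where $C'$ depends only on $\mu$ and $W$.

The variable $U=\langle\theta,Y_t-Y_m\rangle/(|\theta|\sqrt i)$ has mean $0$, variance $1$ and fourth moment at most $3+1/\mu_*$. By H\"older's inequality, $\E\max\{U,0\}=\frac12\E|U|\ge\frac12(3+1/\mu_*)^{-1/2}$. The Paley--Zygmund inequality then gives $\Pr(U\ge c_1)\ge c_1$ for some $c_1>0$ depending only on $\mu$.

Choose $\delta$ so that $C'\delta\le c_1$ and $2\delta^2\le c_1/2$. If $U\ge c_1$, then $R_t(\nu)\ge R_m(\nu)\ge1$ by (\ref{ratio}); since $\nu\notin P_t$, the event $F_t$ occurs. The hypothesis of (\ref{compare}) fails with probability at most $4n\ell/m\le2\delta^2\le c_1/2$. So the required probability is at least $c_1/2$. This proves the upper bound. The last sentence of (3) follows from this bound and Theorem \ref{sym}.
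\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{balls}}]
We may assume $\epsilon\le\sqrt2$, since a larger ball is all of $M$. Suppose $G_m(\mathcal B_\epsilon(\mu))\ge\frac12$. Then some $\nu$ with $\|\nu-\mu\|\ge\epsilon$ has $R_m(\nu)\ge\frac14$. If $|Y_m|\le\eta m$, then Lemma \ref{near} and Pinsker's inequality give $a_m\ge cm\epsilon^2$. Otherwise $a_m\ge\eta^2m$, which gives the same. By Lemma \ref{tail} and the inequality $\Phi(p)\le2\sqrt p$,
\[
\Phi\big(\Pr(G_m(\mathcal B_\epsilon(\mu))\ge\tfrac12)\big)\le Ce^{-cm\epsilon^2}.
\]
If $K\epsilon^2\ge1$, summing gives $T_K(\frac12)\le Ce^{-cK\epsilon^2}$, and we apply Theorem \ref{main}(1) with $\lambda=1$ and $\lambda'=\frac12$. If $K\epsilon^2<1$, the claim is trivial for large $C$.

The radii $C'\sqrt{\log\log m/m}$ decrease for $m\ge16$. For large $C'$ they make the displayed bound $O((\log m)^{-2})$. So $T_1(\frac12)<\infty$, and Theorem \ref{main}(2) applies.
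\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{exact}}]
All constants in the proof of (1) depend only on $\mu$. The map $\nu\mapsto\theta_\nu$ is smooth, sends $\mu$ to $0$, and has the smooth inverse $\theta\mapsto\mu e^{\theta-\psi(\theta)}$. We work in a neighbourhood of $\mu$ in $M_O$ on which this map is bi-Lipschitz, $|\theta_\nu|\le\frac12$, and $\KL(\xi\|\nu)\asymp\|\xi-\nu\|^2$. By taking $\epsilon_0$ small, we ensure that $A$ meets only shells with $k$ as large as needed.

For each $k,j$, fix a set $D_{k,j}\subseteq A_{k,j}$ of $N_{k,j}(A)$ points at mutual distances at least $e^{-k}/\sqrt j$. By maximality, every point of $A_{k,j}$ is within $e^{-k}/\sqrt j$ of $D_{k,j}$. Let $E_m$ be the symmetric event that $R_m(\nu)\ge1$ for some $\nu\in A$.

\medskip\noindent\emph{Upper bound in (1).}
If some $\nu\in A$ has $w(\nu)\ge1/e$, then $\wt(A)\ge1/e$ and the bound is trivial. Assume otherwise, and put
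\[
f_m(\theta)=\langle\theta,Y_m\rangle-m\psi(\theta).
\]
For each $\theta$, the sequence $e^{f_m(\theta)}$ is a martingale of mean $1$. Let $c_2I\le\nabla^2\psi\le C_2I$ on the unit ball of $\mathcal H$. Suppose that the ball with centre $\zeta$ and radius $s$ lies in the unit ball. On the half of it where $\langle\nabla f_m(\zeta),\cdot-\zeta\rangle\ge0$, Taylor's formula gives
\begin{equation}\label{half}
f_m\ge f_m(\zeta)-C_2ms^2/2 .
\end{equation}

Now suppose that $\nu\in A$ and $R_m(\nu)\ge1$. Let $\nu$ lie in shell $k$, and take $j\ge2$ with $e^{-j}\le w(\nu)<e^{1-j}$. Then $\nu\in A_{k,j}$, and $\theta=\theta_\nu$ satisfies $|\theta|\asymp e^{-k}$ and $f_m(\theta)\ge j-1$. We claim that $f_m\ge j-C$ on some half-ball of radius at least $c|\theta|/\sqrt j$ that lies within distance $|\theta|/\sqrt j$ of $\theta$.

If $c_2m|\theta|^2\le16j$, this is (\ref{half}) with $\zeta=\theta$ and $s=|\theta|/\sqrt j$. Suppose instead that $c_2m|\theta|^2>16j$. Since $f_m(0)=0$ and $f_m(\theta)\ge0$, strong concavity gives $f_m(\theta/2)\ge c_2m|\theta|^2/8$. Apply (\ref{half}) with $\zeta=\theta/2$ and $s=|\theta|\sqrt{c_2/(8C_2)}\le|\theta|/2$. We get a half-ball, within distance $|\theta|$ of $\theta$, on which $f_m\ge c_2m|\theta|^2/16\ge j$. Contract it towards $\theta$ by the factor $1/\sqrt j$. By concavity, $f_m\ge j-1$ on the image. This proves the claim.

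For $\nu_0\in D_{k,j}$, let $\Gamma(k,j,\nu_0)$ be the ball in $\mathcal H$ with centre $\theta_{\nu_0}$ and radius $C_3e^{-k}/\sqrt j$. If $C_3$ is large enough and $\nu_0$ is within $e^{-k}/\sqrt j$ of $\nu$, this ball contains the half-ball of the claim, which fills at least a fixed fraction of it. So the average of $e^{f_m}$ over $\Gamma(k,j,\nu_0)$ is at least $ce^j$. For each fixed triple $(k,j,\nu_0)$, this average is a non-negative martingale of mean $1$. By Ville's inequality it ever reaches $ce^j$ with probability at most $Ce^{-j}$. Summing over all triples gives $\Pr(\bigcup_mE_m)\le C\wt(A)$.

\medskip\noindent\emph{Lower bound in (1).}
We show that
\begin{equation}\label{lower}
\sum_{m\ge1}\frac{\E[a_m\mathbf 1_{E_m}]}m\ge c\wt(A).
\end{equation}
By Lemma \ref{tail} and Theorem \ref{sym}, this implies the lower bound. It also implies that infinitely many $E_m$ occur almost surely if $\wt(A)=\infty$.

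For $x\in(0,\infty)^O$ put
\[
m(x)=\sum_ox(o),\qquad\xi(x)=\frac x{m(x)},\qquad I(x)=m(x)\KL(\xi(x)\|\mu).
\]
Note that $\partial I/\partial x(o)=\log(\xi(o)/\mu(o))$. Let $x$ be an integer point, and write $m=m(x)$ and $\xi=\xi(x)$. By Stirling's formula, the counts after $m$ draws equal $x$ with probability at least $c\,m^{-(n-1)/2}e^{-I(x)}$. When they do,
\begin{equation}\label{counts}
\frac{a_m}m\ge\|\xi-\mu\|^2,\qquad\log R_m(\nu)=\log w(\nu)+I(x)-m\KL(\xi\|\nu).
\end{equation}

Fix $k,j$ and $\nu\in D_{k,j}$, and write $\delta=e^{-k}$. For a constant $b\in(0,\frac12]$ define
\begin{align*}
Q&=\{x\mid\ \|\xi(x)-\nu\|<b\delta/\sqrt j,\quad j+1\le I(x)<j+2\},\\
Q'&=\{x\mid\ \|\xi(x)-\nu\|<b\delta/(2\sqrt j),\quad j+\tfrac43\le I(x)\le j+\tfrac53\}.
\end{align*}
On $Q$ we have $\delta/2\le\|\xi-\mu\|\le4\delta$, and hence $m(x)\asymp j/\delta^2$, with constants independent of $b$. So $m\KL(\xi\|\nu)\le Cb^2$ on $Q$, and we fix $b$ to make this at most $1$. By (\ref{counts}), each integer point of $Q$ gives $R_m(\nu)\ge1$. It therefore contributes to the left side of (\ref{lower}) at least
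\[
c\,\delta^2(j/\delta^2)^{-(n-1)/2}e^{-j}=c\,\delta^{n+1}j^{-(n-1)/2}e^{-j}.
\]

Next we count these points. In the coordinates $(m,\xi)$, Lebesgue measure is a constant multiple of $m^{n-1}\,dm\,d\xi$. For each $\xi$ allowed in $Q'$, the variable $m$ ranges over an interval of length $\asymp\delta^{-2}$. Hence
\[
\operatorname{vol}(Q')\asymp(j/\delta^2)^{n-1}\,\delta^{-2}\,(\delta/\sqrt j)^{n-1}=j^{(n-1)/2}\delta^{-(n+1)}.
\]
Along the segment from a point of $Q'$ to a nearest integer point, $\xi$ changes by $O(1/m)=O(\delta^2/j)$. The gradient of $I$ on that segment is $O(\delta)$, so $I$ changes by $O(\delta)$. For large $k$, uniformly in $j$, the integer point thus lies in $Q$. So the unit cubes centred at the integer points of $Q$ cover $Q'$, and there are at least $\operatorname{vol}(Q')$ such points. Together they contribute at least $ce^{-j}$.

Finally, a point $x$ belongs to at most three of the sets $Q$. Indeed, $I(x)$ determines $j$, the value $\|\xi(x)-\mu\|$ leaves at most three choices of $k$, and for given $k,j$ the sets belonging to different $\nu\in D_{k,j}$ are disjoint. Summing over $k,j,\nu$ proves (\ref{lower}).

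\medskip\noindent\emph{Proof of (2).}
Let $A^{(k)}$ be the part of $M\setminus P$ in the shells of index at least $k$. If $\wt(M\setminus P)=\infty$, then $\wt(A^{(k)})=\infty$ for every $k$. Taking $k$ large and using (\ref{lower}), we see that safe belief almost surely fails infinitely often.

If $\wt(M\setminus P)<\infty$, then $\wt(A^{(k)})\to0$. By (1), almost surely there is a $k$ such that $R_m(\nu)<1$ for all $m\ge1$ and all $\nu\in A^{(k)}$. By the strong law of large numbers, $Y_m/m\to0$, and so $a_m/m\to0$. Lemma \ref{near} and Pinsker's inequality then show that, for large $m$, every world with $R_m(\nu)\ge1$ is within $e^{1-k}$ of $\mu$. Such a world is not in $A^{(k)}$, so it lies in $P$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{thresholds}}]
Let $A=M\setminus\{\mu\}$, and for large $k$ put $j_k=\log k+\beta\log\log k$, so that $e^{-j_k}=g_\beta(e^k)$. In part (2) put $s=n-1$. We verify two facts for large $k$, with a suitable constant $C$:
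\begin{enumerate}
\item[(a)] $N_{k,j}(A)=0$ for $j<j_k-C$, and $N_{k,j}(A)\le Cj^{s/2}$ for all $j$;
\item[(b)] $N_{k,j}(A)\ge cj^{s/2}$ for $j=\lceil j_k+C\rceil$, for a set of $k$ with bounded gaps.
\end{enumerate}
They imply that $\wt(A)$ is finite exactly when $\sum_k(\log k)^{s/2-\beta}/k$ converges, that is, when $\beta>1+s/2$. Theorem \ref{exact} then gives the result.

(1) All worlds in shell $k$ have $w\asymp e^{-j_k}$. By regularity, a ball of radius $Ce^{-k}$ contains at most $Cj^{s/2}$ disjoint balls of radius $e^{-k}/(2\sqrt j)$ centred in $M$. This gives (a). If $L$ is a large constant, the shells $k,\dots,k+L$ have total mass at least $ce^{-ks}$. So one of them, say shell $k'$, has mass at least $c'e^{-k's}$. Covering its worlds takes at least $cj^{s/2}$ balls of radius $e^{-k'}/\sqrt j$ centred in $M$. This gives (b).

(2) A rational $\nu\ne\mu$ satisfies $\|\nu-\mu\|\ge1/(q(\nu)q(\mu))$. In shell $k$ we thus have $q(\nu)\ge ce^k$, and so $w(\nu)\le Ce^{-j_k}$. This gives (a). The distributions whose denominator divides $\lceil e^{2k}\rceil$ form a grid of mesh $O(e^{-2k})$. Those in shell $k$ have $\log q(\nu)\asymp k$, and so $w(\nu)\asymp e^{-j_k}$. For $j=\lceil j_k+C\rceil$ the mesh is $o(e^{-k}/\sqrt j)$, so comparing volumes gives (b) for all large $k$.
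\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{linear}}]
Fix $\lambda>0$ and put $h_m=-\log g_\beta(m)$. Write $Z=Y_m/\sqrt m=Z'+Z''$, where $Z'$ is the orthogonal projection of $Z$ onto the span of $\{\nu/\mu-1\mid\nu\in P\}$. Then $Z''$ lies in a subspace of dimension $r$. Let $m$ be large, and assume $a_m\le(\log m)^2$. By Lemma \ref{tail}, this excludes an event of probability $O(1/m)$.

For a world $\nu$ put $v=\sqrt m(\nu/\mu-1)\in\mathcal H$. By Lemma \ref{near} and Pinsker's inequality, every world with $R_m(\nu)\ge\frac12\min\{1,\lambda\}$ has $|v|\le C\log m$, where we take $C\ge1$. For all worlds in this range, Taylor expansion of (\ref{ratio}) gives
\[
R_m(\nu)\asymp w(\nu)\exp\big(\tfrac12|Z|^2-\tfrac12|Z-v|^2\big).
\]
Hence $\sup_PR_m\asymp\exp(|Z'|^2/2)$. A world outside $P$ in this range has $w(\nu)\le Ce^{-h_m}$. If $|Z''|\ge1$, the observed frequency is such a world, with $v=Z$ and $w(\nu)\ge ce^{-h_m}$. Therefore
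\[
|Z''|^2\ge2h_m+C\ \Longrightarrow\ G_m(P)\ge\lambda\ \Longrightarrow\ |Z''|^2\ge2h_m-C .
\]
By Proposition \ref{facts}(6), $\Pr(G_m(P)\ge\lambda)\asymp h_m^{r/2-1}e^{-h_m}$. So for every fixed $\lambda$ and large $K$,
\[
T_K(\lambda)\asymp\sum_{m\ge K}\frac{(\log\log m)^{r/2-\beta}}{m\log m}.
\]
This sum is infinite if $\beta\le1+r/2$, and is $\asymp(\log\log K)^{1+r/2-\beta}$ otherwise. Failure of belief is implied by $G_m(P)\ge2$ and implies $G_m(P)\ge1$. The first two claims now follow from Theorem \ref{main}.

For the last claim let $A=M\setminus P$. In shell $k$, all worlds of $A$ have $w\le Ce^{-j_k}$. Those at distance at least $e^{-k}/2$ from $P$ fill a fixed fraction of the shell and have $w\asymp e^{-j_k}$. So facts (a) and (b) of the previous proof hold with $s=n-1$, and Theorem \ref{exact}(2) applies.
\end{proof}

\end{document}
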